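\documentclass[onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Dec}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\f}{\boldsymbol{f}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\ds}{d^\star}
\newcommand{\Hl}{\underline{H}}
\newcommand{\SV}{\mathrm{SV}}
\newcommand{\Cavg}{C_{\mathrm{avg}}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Joint Identification and Sensing with Nearly I.I.D.\ States: A Singular Capacity-Distortion Function}
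\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In identification (ID), the receiver only tests whether one particular message was sent. With noiseless feedback, a deterministic sender can use the channel noise to identify doubly exponentially many messages, and can sense the channel state at the same time. Labidi, Zhao, Deppe and Boche studied this problem for i.i.d.\ states with a bound on the expected distortion of every symbol, and gave a step function as the capacity-distortion function. We determine how far this function can be exceeded, also when the law of each state given the past is only known to lie in a convex set. For finite channels whose uncertainty is symmetric (which is automatic for i.i.d.\ states), and outside degenerate cases, the capacity-distortion function is the value of a Dubins--Savage gambling problem whose utility is that step function. For i.i.d.\ states the game is fair and its value is the concave envelope, which is also the capacity under an average distortion constraint. If the channel noise consists of bits with an unknown, history-dependent bias, however small, the game is subfair and every nontrivial tradeoff is singular: it is continuous and strictly increasing, with derivative zero almost everywhere. For one channel with two inputs and six outputs it is a rescaled inverse of Lebesgue's singular function. No finite-letter formula with bounded auxiliary alphabets describes such a tradeoff.
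\end{abstract}

\section{Introduction}
Ahlswede and Dueck \cite{AD1} introduced identification (ID) as a counterpart to message transmission. The receiver holds a candidate message, unknown to the sender, and has to decide whether it is the one being sent. Over a discrete memoryless channel (DMC), a randomized encoder supports doubly exponentially many messages in the blocklength. A deterministic encoder does so too if it has noiseless feedback, since the channel noise then becomes common randomness. For a DMC of positive capacity, the resulting rate is the largest output entropy of a single input letter \cite{AD2}.

Feedback also lets the sender sense its environment. Kobayashi, Caire and Kramer \cite{KCK} found the tradeoff between the transmission rate and the distortion with which the sender estimates an i.i.d.\ channel state. Labidi, Zhao, Deppe and Boche \cite{LZDB} posed the corresponding problem for ID, requiring the expected distortion to be at most $D$ at every time. For deterministic encoding they gave the formula
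\begin{equation}\label{eq:source}
u(D)=\max_{x:\ \ds(x)\le D} H(Y|X=x),
\end{equation}
where $\ds(x)$ is the least distortion obtainable with the letter $x$. For an average distortion constraint they stated \eqref{eq:source} as a lower bound and left the converse open. Later work treats noisy feedback \cite{ZBD}, randomized encoding with an additional transmission message \cite{ITS}, and secrecy \cite{Secure}. The last of these obtains \eqref{eq:source} for codes that never use a letter with $\ds(x)>D$, and points out that this restriction is stronger than an average constraint. All of these works assume memoryless states with a known distribution.

A bound on the expected distortion does allow a letter with $\ds(x)>D$, provided that it is unlikely at each given time. The sender can therefore improve on \eqref{eq:source} by time sharing, but only with a \emph{random} schedule. A deterministic sender has to draw this schedule from the channel that it is sensing. If the state statistics are known exactly, this is essentially free. If they are known only approximately, it may be impossible to produce even one nearly fair bit \cite{SV}.

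We determine what time sharing achieves in this situation. We assume only that the law of each state, given the past, lies in a known convex set, and we prove a multi-letter capacity formula for every such set (Theorem~\ref{th:general}). Our main result evaluates it for symmetric uncertainty (Theorem~\ref{th:main}). Outside degenerate cases, the capacity is the optimal return of a gambler whose fortune is the distortion budget and whose utility is \eqref{eq:source}, taken in the worst case. This return is the concave envelope if the channel offers a fair bet. Otherwise it is smaller than the envelope at every point where \eqref{eq:source} is (Theorem~\ref{th:dichotomy}). For noise consisting of slightly biased bits, it is a singular function (Theorem~\ref{th:singular}). We know of no earlier finite-alphabet capacity-distortion function of this kind.

Several of our tools come from other areas. Excessive functions and the optimality of bold play are due to Dubins and Savage \cite{DS}. The closest work on imperfect randomness is that of Beigi, Etesami and Gohari \cite{BEG}. The condition in Theorem~\ref{th:dichotomy} is their criterion for deterministic extraction, and our proof of that theorem adapts their martingale and perturbation arguments. They also found the exact range of biases of one bit computed from a Santha--Vazirani source \cite[App.~A]{BEG}, which is in essence the extremal problem behind \eqref{eq:twolevel}. Our scheduler runs through all relabelings of a sample, much as simulations with weak randomness run through all seeds \cite{VV}. The contribution here is the coding theorem that turns these objects into an exact capacity.

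\textit{Outline:} Section~\ref{sec:model} describes the model and states the main results, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:avg} treats the average distortion constraint. Section~\ref{sec:concl} discusses what remains open.

\textit{Notation:} $\mathcal{P}(\X)$ is the set of distributions on $\X$, $H$ is entropy and $h_2$ is the binary entropy function. Logarithms have base $2$. For $V\in\mathcal{P}(\Y)$ and $G\colon\Y\to\mathbb{R}$ we write $\E_V G=\sum_y V(y)G(y)$. For a permutation $g$ of $\Y$, $gV$ is the law of $g(Y)$ when $Y\sim V$.

\section{System Models and Main Results}\label{sec:model}
Let $W_S(y|x,s)$ be a channel with finite input, state and output alphabets $\X$, $\St$ and $\Y$. Let $d\colon\St\times\St\to[0,\infty)$ be a distortion function, and let $\Q\subseteq\mathcal{P}(\St)$ be nonempty, compact and convex. An \emph{admissible state law} is a sequence of kernels $q_t(\cdot|s^{t-1},y^{t-1})\in\Q$. Neither terminal is told the states or the state law. The model of \cite{LZDB} is the case $\Q=\{P_S\}$.

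A \emph{strategy} $\f=(f^1,\dots,f^n)$ sends $X_t=f^t(Y^{t-1})$ at time $t$. States and outputs then have the joint law
\[
\prod_{t=1}^n q_t(s_t|s^{t-1},y^{t-1})\,W_S\big(y_t|f^t(y^{t-1}),s_t\big).
\]
The letter $x$ can produce the output distributions in the compact convex set
\[
\V_x=\Big\{\sum_s q(s)W_S(\cdot|x,s):\ q\in\Q\Big\}.
\]
Let $\M(\f)$ be the set of possible laws of $Y^n$. By convexity, it consists exactly of the laws $P$ with $P(\cdot|y^{t-1})\in\V_{f^t(y^{t-1})}$ for all histories of positive probability. The worst-case entropy and distortion of a letter are
\begin{align*}
e(x)&=\min_{V\in\V_x}H(V),&
\ds(x)&=\min_{h\colon\Y\to\St}\ \max_{q\in\Q}\ \sum_{s,y}q(s)W_S(y|x,s)\,d\big(s,h(y)\big).
\end{align*}
Fix a minimizer $h^\star(x,\cdot)$. As in \cite{LZDB}, the sender estimates $\hat S_t=h^\star(X_t,Y_t)$, and the per-symbol distortion is $d_t=\E[d(S_t,\hat S_t)]$. Given the past, the expected distortion at time $t$ is at most $\ds(X_t)$, with equality for a suitable $q_t$. The law of $X_t$ does not depend on $q_t$. Hence the largest value of $d_t$ over all admissible state laws is
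\begin{equation}\label{eq:worst}
\max_{P\in\M(\f)}\E_P\,\ds(X_t).
\end{equation}
The same argument shows that no other function of $Y^t$ has a smaller worst-case distortion. Let $\F_n(D)$ be the set of strategies of length $n$ for which \eqref{eq:worst} is at most $D$ for every $t$.

\begin{Definition}
An $(n,N,\lambda)$ deterministic ID feedback code consists of strategies $\f_i$ of length $n$ and decoding sets $\Dec_i\subseteq\Y^n$, $i=1,\dots,N$, such that
\[
P(\Dec_i^c)\le\lambda\quad\text{and}\quad P(\Dec_j)\le\lambda\qquad\text{for all } i,\ \text{all } j\ne i\ \text{and all } P\in\M(\f_i).
\]
\end{Definition}

\begin{Definition}\label{def:capacity}
A rate $R>0$ is achievable at per-symbol distortion $D$ if, for every $\lambda\in(0,\frac12)$ and all large $n$, there is an $(n,N,\lambda)$ code with $N\ge 2^{2^{nR}}$ whose strategies lie in $\F_n(D)$. The capacity-distortion function $C(D)$ is the supremum of these rates, or $0$ if there are none.
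\end{Definition}

Put $D_0=\min_x\ds(x)$. For $D\ge D_0$, the step function \eqref{eq:source} and its concave envelope take the form
\begin{align*}
u(D)&=\max\{e(x):\ \ds(x)\le D\},\\
\bar u(D)&=\max\Big\{\sum_x p(x)e(x):\ p\in\mathcal{P}(\X),\ \sum_x p(x)\ds(x)\le D\Big\}.
\end{align*}
Let $D_1$ be the least $D$ with $u(D)=\max_x e(x)$. The function $u$ is upper semicontinuous and $\bar u$ is continuous. They agree at $D_0$ and on $[D_1,\infty)$, and $\bar u(D)<\max_x e(x)$ for $D<D_1$.

We call the channel \emph{separable} if $\V_{x'}\cap\V_{x''}=\emptyset$ for some letters $x',x''$. For i.i.d.\ states this means that the Shannon capacity is positive. If the channel is not separable, any two sets $\M(\f_i)$ and $\M(\f_j)$ intersect, so $N=1$ whenever $\lambda<\frac12$.

\begin{Theorem}\label{th:general}
For a separable channel and $D>D_0$,
\begin{equation}\label{eq:general}
C(D)=\sup_{k\ge1}\ \frac1k\max_{\f\in\F_k(D)}\Hl(\f),\qquad\text{where}\quad\Hl(\f)=\min_{P\in\M(\f)}H(P).
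\end{equation}
If $u(D)=0$, both sides are zero.
\end{Theorem}

We evaluate \eqref{eq:general} under the following symmetry assumption.

\begin{Definition}
The uncertainty is \emph{balanced} if for every $x$ there is a group $\Gamma_x$ of permutations of $\Y$ that maps $\V_x$ onto itself and fixes exactly one element $V_x$ of $\V_x$.
\end{Definition}

Every channel with i.i.d.\ states is balanced, with trivial groups. For balanced uncertainty we have
\begin{equation}\label{eq:average}
\frac1{|\Gamma_x|}\sum_{g\in\Gamma_x}gV=V_x\qquad\text{for all }V\in\V_x,
\end{equation}
because the left side is an invariant element of $\V_x$. In particular, every $V\in\V_x$ is concentrated on the support $\Y_x$ of $V_x$.

\begin{Definition}
A \emph{bet} is a function $G\colon\Y\to[D_0,\infty)$. Its \emph{price} at the letter $x$ is $\pi_x(G)=\max_{V\in\V_x}\E_V G$. A function $F\colon[D_0,\infty)\to\mathbb{R}$ is \emph{excessive} if it is nondecreasing and
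\[
\E_{V_x}F(G)\le F\big(\pi_x(G)\big)\qquad\text{for all letters $x$ and all bets $G$}.
\]
We write $U$ for the pointwise infimum of all excessive functions $F\ge u$.
\end{Definition}

The function $U$ is itself excessive. By Jensen's inequality so is $\bar u$, and hence $u\le U\le\bar u$. In the language of \cite{DS}, a gambler with fortune $D$ may repeatedly exchange the fortune for a bet of at most that price, whose outcome is drawn from $V_x$. The best expected utility $u$ of the final fortune is $U(D)$; see Lemma~\ref{lem:plans}.

\begin{Theorem}\label{th:main}
Let the channel be separable with balanced uncertainty. If $D>D_0$ and $u(D)>0$, then
\[
C(D)=U(D).
\]
\end{Theorem}

\begin{Theorem}\label{th:dichotomy}
Let the uncertainty be balanced.
\begin{enumerate}
\item If for some $x$ there is a function $\psi$ that is not constant on $\Y_x$ and has the same mean under all $V\in\V_x$, then $U=\bar u$.
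\item Otherwise, $U(D)<\bar u(D)$ for every $D$ with $u(D)<\bar u(D)$.
\end{enumerate}
\end{Theorem}

For i.i.d.\ states, any letter with $e(x)>0$ puts us in the first case.

\begin{Corollary}\label{cor:iid}
For i.i.d.\ states and positive Shannon capacity, $C(D)=\bar u(D)$ whenever $D>D_0$ and $u(D)>0$.
\end{Corollary}

\begin{Remark}
Corollary~\ref{cor:iid} differs from \cite[Theorem~11]{LZDB}, which gives $u(D)$. The converse there \cite[Lemma~21]{LZDB} assumes $\ds(X_t)\le D$ for every feedback history, as is done explicitly in \cite{Secure}. It does not cover all codes satisfying the constraint $d_t\le D$ of \cite[Definition~10]{LZDB}, which is the one we use.
\end{Remark}

We now turn to noise that consists of slightly biased bits. Fix $a\in(\frac12,1)$ and put $b=1-a$. Let $\SV_\ell$ be the polytope of laws on $\{0,1\}^\ell$ under which each bit, given the earlier ones, equals $1$ with a probability in $[b,a]$. These are the Santha--Vazirani sources \cite{SV}. As $a\to\frac12$, the set $\SV_\ell$ shrinks to the uniform distribution.

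\begin{Definition}
The channel is an \emph{SV channel} if each $\V_x$ is the image of some $\SV_{\ell_x}$ under an injection $\{0,1\}^{\ell_x}\to\Y$.
\end{Definition}

Beam selection gives such channels. Here the state is a string of $\ell$ bits with $\Q=\SV_\ell$, the letter $x$ selects a set $J_x$ of positions, and the output consists of $x$ and the state bits in $J_x$. For a fixed strategy, $y^{t-1}$ is then a function of $s^{t-1}$, so it suffices to consider state processes that do not react to the sender.

An SV channel has $e(x)=\ell_x h_2(a)$. Its uncertainty is balanced with $V_x$ uniform, because the translations of $\{0,1\}^{\ell_x}$ preserve $\SV_{\ell_x}$ and act transitively. Let $L$ be Lebesgue's singular function, the increasing homeomorphism of $[0,1]$ with
\begin{equation}\label{eq:L}
L(r)=aL(2r)\quad(r\le\tfrac12),\qquad L(r)=a+bL(2r-1)\quad(r\ge\tfrac12),
\end{equation}
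and let $\Phi=L^{-1}$.

\begin{Theorem}\label{th:singular}
For a separable SV channel with $u(D_0)>0$ and $D_0<D_1$, the function $C$ is continuous and strictly increasing on $(D_0,D_1]$, and $C'(D)=0$ for almost every $D$ in this interval. If $u$ takes only two values, then on this interval
\begin{equation}\label{eq:twolevel}
C(D)=u(D_0)+\big(u(D_1)-u(D_0)\big)\,\Phi\Big(\frac{D-D_0}{D_1-D_0}\Big).
\end{equation}
\end{Theorem}

\begin{Example}\label{ex:beams}
Let the state consist of $\ell\ge2$ clutter bits followed by one target bit, with $\Q=\SV_{\ell+1}$ and Hamming distortion on the target bit. Beam $0$ selects the target and beam $1$ selects the clutter. For $\ell=2$ there are two inputs and six outputs. We have $e(0)=h_2(a)$, $e(1)=\ell h_2(a)$ and $\ds(0)=0$. Also $\ds(1)=a$, since the target can be biased against any guess based on the clutter. For $0<D<a$, Theorems~\ref{th:singular} and~\ref{th:avg} give
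\[
u(D)=h_2(a),\qquad
C(D)=h_2(a)\Big[1+(\ell-1)\,\Phi\Big(\frac Da\Big)\Big],\qquad
\Cavg(D)=h_2(a)\Big[1+(\ell-1)\frac Da\Big],
\]
where $\Cavg$ is the capacity under an average distortion constraint. Since $\Phi(a^k)=2^{-k}$, at $D=a^{k+1}$ we get $C/u\to\infty$ and $\Cavg/C\to(2a)^k$ as $\ell\to\infty$. Thus neither ratio is bounded over this family, however close $a$ is to $\frac12$.
\end{Example}

By a \emph{finite-letter formula} we mean an expression built from $D$, real constants and finitely many real variables by arithmetic operations, logarithms, comparisons, suprema and infima. This covers all max-min expressions in entropies over a fixed number of channel uses with bounded auxiliary alphabets, and their concave envelopes. A similar formalization was used by Agarwal \cite{Agarwal} for Markov channels.

\begin{Corollary}\label{cor:noformula}
Under the assumptions of Theorem~\ref{th:singular}, no finite-letter formula equals $C(D)$ on a nonempty open subinterval of $(D_0,D_1)$.
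\end{Corollary}

\section{Proof of the Main Results}\label{sec:proofs}
We use the following fact throughout. If the sender starts a strategy $\f$ after some output history, then the conditional law of the new outputs lies in $\M(\f)$. Hence a concatenation of strategies of fixed lengths that each meet the per-symbol constraint also meets it, even if each is chosen according to the earlier outputs.

\subsection{Direct Proof of Theorem~\ref{th:general}}\label{sec:direct}
Suppose first that $u(D)=0$, and let $\f\in\F_k(D)$. If some law in $\M(\f)$ makes $Y^{t-1}$ constant, the resulting letter $X_t$ satisfies $\ds(X_t)\le D$. Then $\V_{X_t}$ contains a point mass, so $Y_t$ can be made constant too. By induction $\Hl(\f)=0$, and the right side of \eqref{eq:general} is zero.

Now let $u(D)>0$. Fix letters $x_0$ and $x_1$ with $\ds(x_0)=D_0$, $\ds(x_1)\le D$ and $e(x_1)>0$. Then
\[
\rho=\max_{V\in\V_{x_1}}\max_y V(y)<1.
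\]
The next lemma makes every letter available at a constant overhead.

\begin{Lemma}\label{lem:guard}
Let $D>D_0$ and $u(D)>0$. There are a length $n_0$ and a function $Z\colon\Y^{n_0}\to\Y$ with the following property. For every $x\in\X$ there is a strategy in $\F_{n_0}(D)$ under which the law of $Z(Y^{n_0})$ always lies in $\V_x$.
\end{Lemma}
\begin{proof}
Choose $m_0$ with $D_0+\rho^{m_0}\max_x\ds(x)\le D$. Send $x_1$ for $m_0$ symbols and observe $w\in\Y^{m_0}$. Then use $|\Y|^{m_0}$ further slots, indexed by $\Y^{m_0}$. Send $x$ in slot $w$ and $x_0$ in all others, and let $Z$ be the output in slot $w$. A given slot is selected with probability at most $\rho^{m_0}$, so its distortion is at most $D$. The law of $Z$ is a mixture of elements of $\V_x$.
\end{proof}
We call this strategy a \emph{guarded use} of $x$, and $Z$ its result.

\subsubsection{Common Randomness Generation}
Fix $\f\in\F_k(D)$ and $0<R<R'<\Hl(\f)/k$. The sender runs $\f$ afresh $B$ times, which takes $n=Bk$ symbols. Let $P$ be any possible law of $Y^n$. Then $-\log P(Y^n)=\sum_{j=1}^B I_j$, where $I_j$ is the negative logarithm of the conditional probability of block $j$ given the earlier blocks. Given these blocks, $I_j$ has mean at least $\Hl(\f)$. Its second moment is at most $2|\Y|^k$, since $p\log^2p\le2$ on $[0,1]$. Chebyshev's inequality for sums of martingale differences shows that $P(Y^n)\le2^{-nR'}$ except with probability $O(1/n)$. With $K=\lfloor2^{nR}\rfloor$, we obtain
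\begin{equation}\label{eq:small}
P(\mathcal{A})\le 2^{-n(R'-R)}+O(1/n)\qquad\text{whenever }|\mathcal{A}|\le K,
\end{equation}
uniformly in $P$. The sender next sends $x_1$ for $m=\lceil n^{1/4}\rceil$ symbols and observes $w\in\Y^m$. Given $Y^n$, each value of $w$ has probability at most $\rho^m$.

\subsubsection{Coding Scheme}
This randomness need not be close to uniform. We therefore use two-stage polynomial hashing, in the manner of the explicit ID codes of Verd\'u and Wei \cite{VW}. Let $\nu=\lceil\log|\Y|\rceil$, and regard $\Y^n$ and $\Y^m$ as subsets of the fields $\mathbb{F}_{2^{\nu n}}$ and $\mathbb{F}_{2^{\nu m}}$. The identities are the $N=2^K$ polynomials $p_i$ over $\mathbb{F}_2$ of degree less than $K$. The value $p_i(y^n)$ is a string of $\nu n$ bits. We read it as a polynomial over $\mathbb{F}_2$ of degree less than $\nu n$ and evaluate it at $w$. The result is a tag $T_i(y^n,w)$ of $\nu m$ bits.

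By separability there are letters $x',x''$ and a function $\chi$ with $\E_V\chi\ge1$ on $\V_{x'}$ and $\E_V\chi\le-1$ on $\V_{x''}$. The sender conveys each tag bit by $\lceil\sqrt n\rceil$ guarded uses of $x'$ or of $x''$. The receiver decodes the bit from the sign of the sum of $\chi$ over the results. It accepts the identity $j$ if the decoded tag equals $T_j(y^n,w)$. Every phase meets the per-symbol constraint, and hence so does the code.

\subsubsection{Error Analysis}
By Chebyshev's inequality for martingale differences, each tag bit is decoded wrongly with probability $O(n^{-1/2})$. The tag is thus decoded wrongly with probability $O(n^{-1/4})$, which bounds the error of the first kind.

Let $j\ne i$. The equation $p_i(y^n)=p_j(y^n)$ has fewer than $K$ solutions. For any other $y^n$, the two tags agree for fewer than $\nu n$ values of $w$. By \eqref{eq:small}, the error of the second kind is at most
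\[
2^{-n(R'-R)}+\nu n\rho^m+O(n^{-1/4}).
\]
Both bounds tend to zero, uniformly over identities and state laws. The blocklength is $n+O(n^{3/4})$, and intermediate lengths are reached by padding with $x_0$. Since $\log\log N=\log K$, every positive rate below $R$ is achievable. \qed

\subsection{Converse Proof of Theorem~\ref{th:general}}
We use the counting argument of \cite{AD2}, with a separate state law for each identity.

\begin{Lemma}\label{lem:count}
If $0<\lambda<\frac13$ and an $(n,N,\lambda)$ code satisfies $\Hl(\f_i)\le nR$ for all $i$, then
\[
\log N\le 2^{(nR+1)/(1-3\lambda)}\,n\log|\Y|.
\]
\end{Lemma}
\begin{proof}
Choose $P_i\in\M(\f_i)$ with $H(P_i)\le nR$. Put $K=2^{(nR+1)/(1-3\lambda)}$ and $\mathcal{E}_i=\{y^n:P_i(y^n)\ge1/K\}$. Then $|\mathcal{E}_i|\le K$, and Markov's inequality for $-\log P_i(Y^n)$ gives $P_i(\mathcal{E}_i)\ge3\lambda$. For $j\ne i$,
\[
P_i(\mathcal{E}_i\cap\Dec_i)\ge2\lambda>\lambda\ge P_i(\mathcal{E}_j\cap\Dec_j).
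\]
The sets $\mathcal{E}_i\cap\Dec_i$ are therefore distinct nonempty subsets of $\Y^n$ with at most $K$ elements. There are at most $|\Y|^{nK}$ such sets.
\end{proof}
Apply the lemma with $R$ equal to the right side of \eqref{eq:general}. Letting $n\to\infty$ and then $\lambda\to0$ gives $C(D)\le R$. \qed

\subsection{Direct Proof of Theorem~\ref{th:main}}
For a strategy $\f$ of length $k$, let $P^\circ\in\M(\f)$ be the law under which $Y_t$ has conditional distribution $V_{X_t}$ for every $t$. Define the cost and the value of its \emph{last} letter by
\[
c(\f)=\max_{P\in\M(\f)}\E_P\,\ds(X_k),\qquad v(\f)=\E_{P^\circ}\,e(X_k).
\]

\begin{Lemma}\label{lem:plans}
For $D\ge D_0$ we have $U(D)=\sup\{v(\f):c(\f)\le D\}$, where $\f$ ranges over strategies of all lengths.
\end{Lemma}
\begin{proof}
Suppose $\f$ begins with $x$ and continues with $\f_y$ after the output $y$. Then
\begin{equation}\label{eq:recursion}
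c(\f)=\pi_x\big(y\mapsto c(\f_y)\big),\qquad v(\f)=\sum_yV_x(y)\,v(\f_y).
\end{equation}
Since $U$ is excessive and $U\ge u$, induction on the length gives $v(\f)\le U(c(\f))$.

Conversely, let $U_k(D)$ be the largest $v(\f)$ among strategies of length $k$ with $c(\f)\le D$. Then $U_1=u$, and $U_k\le U_{k+1}$ because we may prepend a letter and ignore its output. Given $x$ and a bet $G$, choose $\f_y$ attaining $U_k(G(y))$. By \eqref{eq:recursion}, $U_{k+1}(\pi_x(G))\ge\E_{V_x}U_k(G)$. Thus $\lim_kU_k$ is an excessive majorant of $u$, and so it is at least $U$.
\end{proof}

Fix a strategy $\f$ of length $k+1$ with $c(\f)\le D$. We cannot simply run it. Its first $k$ letters may violate the constraint, and it attains $v(\f)$ only under $P^\circ$. Instead we collect one table of samples and simulate $\f$ on all relabelings of the table. Let $\Gamma=\prod_x\Gamma_x$, and write elements of $\Gamma^k$ as $\g=(g_{j,x})$.

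\subsubsection{Coding Scheme}
In each of the rounds $j=1,\dots,k$, the sender makes one guarded use of every letter $x$ and records the result $Z_{j,x}$. For each $\g\in\Gamma^k$ it then computes, without using the channel,
\[
\tilde X_j=f^j(\tilde Y^{j-1}),\quad \tilde Y_j=g_{j,\tilde X_j}\big(Z_{j,\tilde X_j}\big)\quad(j=1,\dots,k),\qquad X^{\g}=f^{k+1}(\tilde Y^k).
\]
Finally it goes through $\Gamma^k$ in a fixed order and sends each letter $X^{\g}$ exactly $M$ times. This defines a strategy $\f^\ast$ of length $k|\X|n_0+M|\Gamma|^k$.

\subsubsection{Distortion Analysis}
Fix an admissible state law and an element $\g$. The outputs before round $j$ determine $\tilde Y^{j-1}$ and $\tilde X_j$. Given these outputs, the law of $Z_{j,\tilde X_j}$ lies in $\V_{\tilde X_j}$ by Lemma~\ref{lem:guard} and convexity. So does the law of $\tilde Y_j$, because this set is invariant. Hence $\tilde Y^k$ is distributed like the first $k$ outputs under some law in $\M(\f)$, and
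\[
\E\,\ds(X^{\g})\le c(\f)\le D.
\]
The guarded uses meet the per-symbol constraint as well, so $\f^\ast$ meets it.

\subsubsection{Rate Analysis}
Fix an admissible state law. For the analysis only, let $\g$ be uniform on $\Gamma^k$ and independent of the channel outputs. Condition on the outputs before round $j$ and on the components of $\g$ for the earlier rounds. By \eqref{eq:average}, $\tilde Y_j$ then has law exactly $V_{\tilde X_j}$. Thus $\tilde Y^k$ is distributed as under $P^\circ$, and
\[
\frac1{|\Gamma|^k}\sum_{\g\in\Gamma^k}\E\,e(X^{\g})=v(\f)
\]
for \emph{every} admissible state law. Since $H(Y_t|Y^{t-1})\ge\E\,e(X_t)$, it follows that $\Hl(\f^\ast)\ge M|\Gamma|^k\,v(\f)$. Letting $M\to\infty$ in Theorem~\ref{th:general} gives $C(D)\ge v(\f)$. By Lemma~\ref{lem:plans}, $C(D)\ge U(D)$. \qed

\subsection{Converse Proof of Theorem~\ref{th:main}}
Let $\f\in\F_n(D)$. Each prefix of $\f$ has cost at most $D$, so Lemma~\ref{lem:plans} gives
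\begin{equation}\label{eq:prefix}
\E_{P^\circ}\,e(X_t)\le U(D),\qquad t=1,\dots,n.
\end{equation}
The law $P^\circ$ itself may have large entropy, so we write it as a mixture of laws that minimize the entropy at every step. Choose $V_x^-\in\V_x$ with $H(V_x^-)=e(x)$. For $\g\in\Gamma^n$, put
\[
P_{\g}(y^n)=\prod_{t=1}^n\big(g_{t,x_t}V^-_{x_t}\big)(y_t),\qquad x_t=f^t(y^{t-1}).
\]
Then $P_{\g}\in\M(\f)$. Permutations preserve entropy, so $H(P_{\g})=\sum_t\E_{P_{\g}}e(X_t)$. For fixed $y^n$, the $n$ factors depend on different components of $\g$. Hence, by \eqref{eq:average}, the average of $P_{\g}$ over $\Gamma^n$ is $P^\circ$. Together with \eqref{eq:prefix}, this yields
\[
\Hl(\f)\le\frac1{|\Gamma|^n}\sum_{\g}H(P_{\g})=\sum_{t=1}^n\E_{P^\circ}\,e(X_t)\le nU(D).
\]
By Theorem~\ref{th:general}, $C(D)\le U(D)$. \qed

\subsection{Proof of Theorem~\ref{th:dichotomy}}
The two parts follow the ideas of \cite[Theorems~3 and~6]{BEG}.

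\subsubsection{A Fair Bet Exists}
We may assume that $\psi$ has mean zero and $|\psi|\le1$. Let $D_0\le z_0<D<z_1$ and $0<\eta<D-z_0$. Consider the random walk that starts at $D$, has i.i.d.\ steps $\eta\psi(Y)$ with $Y\sim V_x$, and stops on leaving $(z_0+\eta,z_1)$. It is a bounded martingale, and almost surely it stops in $[z_0,z_0+\eta]\cup[z_1,z_1+\eta]$. As $\eta\to0$, the probability of the upper interval therefore tends to $\theta=(D-z_0)/(z_1-z_0)$.

The bet $z+\eta\psi$ has price $z$, so $U$ evaluated along the walk is a bounded supermartingale. Optional stopping and monotonicity give $U(D)\ge(1-\theta)u(z_0)+\theta u(z_1)$. Thus $U$ lies above $u$ and all of its chords, and $U=\bar u$.

\subsubsection{No Fair Bet Exists}
Write $\osc_xG=\max_{\Y_x}G-\min_{\Y_x}G$. On real functions on $\Y_x$, the map $G\mapsto\pi_x(G)-\E_{V_x}G$ is continuous, nonnegative, positively homogeneous and unchanged by adding constants. Suppose it vanishes at $G$. Then $\E_VG\le\E_{V_x}G$ for all $V\in\V_x$, and \eqref{eq:average} forces equality for all $V$. By assumption $G$ is then constant on $\Y_x$. By compactness there is $\kappa\in(0,1]$ with
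\begin{equation}\label{eq:edge}
\pi_x(G)-\E_{V_x}G\ge\kappa\osc_xG\qquad\text{for all $x$ and $G$}.
\end{equation}

Let $u(D)<\bar u(D)$. Then $D_0<D<D_1$, and $\bar u$ has a supporting line $\Lambda$ at $D$ with slope $\sigma>0$. Put
\[
F(z)=\Lambda(z)-\sigma\kappa\,\tau(z),\qquad \tau(z)=\max\{r-|z-D|,0\}.
\]
This function is nondecreasing. Since $u$ is upper semicontinuous, $F\ge u$ if $r>0$ is small. Moreover, $\tau$ is $1$-Lipschitz and $|G-\pi_x(G)|\le\osc_xG$ on $\Y_x$. Hence \eqref{eq:edge} gives
\[
\E_{V_x}F(G)\le F(\pi_x(G))-\sigma\kappa\osc_xG+\sigma\kappa\osc_xG=F(\pi_x(G)).
\]
So $F$ is excessive, and $U(D)\le F(D)<\bar u(D)$. \qed

\subsection{Proof of Theorem~\ref{th:singular}}
By Theorem~\ref{th:main} it suffices to prove the assertions for $U$. Consider a bet on $\SV_\ell$, and let $z_0\le z_1$ be the prices of its restrictions to the two values of the first bit, listed in increasing order. Its price is then $az_1+bz_0$. By induction on $\ell$, a nondecreasing $F$ is excessive if
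\begin{equation}\label{eq:casino}
F(az_1+bz_0)\ge\tfrac12F(z_1)+\tfrac12F(z_0)\qquad\text{for all }D_0\le z_0\le z_1.
\end{equation}
Bets that depend only on the first bit show that \eqref{eq:casino} is also necessary.

\subsubsection{Continuity and Monotonicity}
Fix $D_0\le z_0<z_1$ and put $\omega(r)=U(z_0+L(r)(z_1-z_0))$. By \eqref{eq:L} and \eqref{eq:casino},
\[
2\omega(r)\ge\omega(2r)+\omega(0)\quad(r\le\tfrac12),\qquad 2\omega(r)\ge\omega(1)+\omega(2r-1)\quad(r\ge\tfrac12).
\]
Hence $\omega(r)\ge(1-r)\omega(0)+r\omega(1)$, for dyadic $r$ by induction and for all $r$ by monotonicity. Equivalently,
\begin{equation}\label{eq:chord}
U(z)\ge U(z_0)+\Phi\Big(\frac{z-z_0}{z_1-z_0}\Big)\big(U(z_1)-U(z_0)\big),\qquad z_0\le z\le z_1.
\end{equation}
Taking $z_0=D_0$ gives
\[
0\le U(z_1)-U(z)\le\Big[1-\Phi\Big(\frac{z-D_0}{z_1-D_0}\Big)\Big]\max_xe(x),
\]
so $U$ is continuous on $(D_0,\infty)$. It is continuous at $D_0$ because $u\le U\le\bar u$. For $z_0<D_1$ we have $U(z_0)\le\bar u(z_0)<U(D_1)$. Taking $z_1=D_1$ in \eqref{eq:chord} therefore shows that $U$ is strictly increasing on $[D_0,D_1]$.

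\subsubsection{The Two-Valued Case}
The lower bound in \eqref{eq:twolevel} is \eqref{eq:chord} with $z_0=D_0$ and $z_1=D_1$. For the upper bound we use the inequality behind the optimality of bold play (\cite{DS}; see also \cite[Sec.~7]{Bill}). The function $Q(r)=1-L(1-r)$ is the success probability of bold play in red-and-black with winning probability $b<\frac12$, and it satisfies $Q(\frac{r+s}2)\ge bQ(r)+aQ(s)$ for $0\le s\le r\le1$. In terms of $L$ this reads
\[
L\Big(\frac{r+s}2\Big)\le aL(r)+bL(s),\qquad0\le s\le r\le1.
\]
Applying $\Phi$ shows that the right side of \eqref{eq:twolevel} satisfies \eqref{eq:casino} on $[D_0,D_1]$. Extend it by a constant beyond $D_1$. Then \eqref{eq:casino} still holds, as we see on replacing each $z_i$ by $\min\{z_i,D_1\}$. This function majorizes $u$, so it is at least $U$.

\subsubsection{Singularity}
We return to a general step function $u$. Let $\phi(s)=\max\{as,bs\}$. For $r>0$, call a point $z\ge D_0$ \emph{$r$-regular} if there is $\sigma>0$ with
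\begin{equation}\label{eq:regular}
U(z+s)<U(z)+\sigma\phi(s)\qquad\text{whenever }0<|s|\le r\text{ and }z+s\ge D_0.
\end{equation}
If $0<U'(z)<\infty$, then $z$ is $r$-regular for some $r$, with $\sigma=2U'(z)$, because $2b<1<2a$.

\begin{Lemma}\label{lem:split}
Let $z$ be $r$-regular with $U(z)>u(z)$. Then $r<D_1-D_0$, and there are $(r/a)$-regular points $z_0,z_1$ with $U(z)=\frac12U(z_0)+\frac12U(z_1)$.
\end{Lemma}
\begin{proof}
Let $J=[z-r,z+r]\cap[D_0,\infty)$ and $\Lambda(w)=U(z)+\sigma\phi(w-z)$. The slopes of $\Lambda$ lie in $[\sigma b,\sigma a]$, so for $\Delta\ge0$,
\[
\Lambda(w+b\Delta)-\Lambda(w)\le\sigma ab\Delta\le\Lambda(w)-\Lambda(w-a\Delta).
\]
Thus $\Lambda$ satisfies \eqref{eq:casino}. For $\epsilon>0$, define $F_\epsilon=\min\{U,\Lambda-\epsilon\}$ on $J$ and $F_\epsilon=U$ elsewhere. Then $U-\epsilon\le F_\epsilon\le U$. By \eqref{eq:regular} and continuity, the set $\{F_\epsilon<U\}$ shrinks to $\{z\}$ as $\epsilon\to0$. For small $\epsilon$, the function $F_\epsilon$ is therefore nondecreasing. It also majorizes $u$, since $U-u$ is lower semicontinuous and positive at $z$.

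As $F_\epsilon(z)<U(z)$, the function $F_\epsilon$ is not excessive. So there are $w$ and $\Delta>0$ with $w-a\Delta\ge D_0$ and
\[
F_\epsilon(w)<\tfrac12F_\epsilon(w+b\Delta)+\tfrac12F_\epsilon(w-a\Delta).
\]
Since $U$ satisfies \eqref{eq:casino}, we must have $F_\epsilon(w)=\Lambda(w)-\epsilon<U(w)$. Since $\Lambda$ satisfies \eqref{eq:casino}, one of $w+b\Delta$ and $w-a\Delta$ lies outside $J$. Hence $r-|w-z|\le a\Delta\le w-D_0$.

Let $\epsilon\to0$ along a sequence for which $\Delta$ converges, and note that $w\to z$. In the limit we obtain $\Delta\ge r/a$ and points $z_0=z-a\Delta\ge D_0$ and $z_1=z+b\Delta$ with $U(z)\le\frac12U(z_0)+\frac12U(z_1)$. Equality holds by \eqref{eq:casino}. Also $z<D_1$ because $U(z)>u(z)$, so $r\le z-D_0<D_1-D_0$.

Finally, let $0<|s|\le r/a$. As $|s|\le\Delta=z_1-z_0$, shifting either point by $s$ preserves their order. By \eqref{eq:casino} and \eqref{eq:regular},
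\begin{align*}
U(z_1+s)-U(z_1)&\le2\big(U(z+as)-U(z)\big)<2a\sigma\phi(s),\\
U(z_0+s)-U(z_0)&\le2\big(U(z+bs)-U(z)\big)<2b\sigma\phi(s),
\end{align*}
where the second line applies when $z_0+s\ge D_0$. Both points are thus $(r/a)$-regular.
\end{proof}

Let $z$ be $r$-regular, and choose $k$ with $ra^{-k}\ge D_1-D_0$. Apply Lemma~\ref{lem:split} repeatedly. After at most $k$ steps, every branch has reached a point where $U=u$. Hence $U(z)$ is a convex combination of the finitely many values of $u$ with dyadic coefficients, and there are only countably many such numbers. Since $U$ is injective on $[D_0,D_1]$, it has a finite positive derivative at only countably many points. A monotone function has a finite derivative almost everywhere, so $U'=0$ almost everywhere. \qed

\subsection{Proof of Corollary~\ref{cor:noformula}}
A function given by a finite-letter formula is first-order definable in the real field with exponentiation. This structure is o-minimal by Wilkie's theorem \cite{Wilkie}. A function on an interval that is definable in an o-minimal expansion of the real field is continuously differentiable outside a finite set \cite[Ch.~7]{vdD}. If $C$ were continuously differentiable on a subinterval of $(D_0,D_1)$, its derivative would vanish identically there by Theorem~\ref{th:singular}. This contradicts strict monotonicity. \qed

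\section{Average Distortion}\label{sec:avg}
Define $\Cavg(D)$ as in Definition~\ref{def:capacity}, with the same estimator $h^\star$, but require only $\frac1n\sum_td_t\le D$ for every identity and every admissible state law. A fixed schedule is now allowed, so no randomness has to be spent on it.

\begin{Theorem}\label{th:avg}
For a separable channel and $D>D_0$, we have $\Cavg(D)\ge\bar u(D)$. Equality holds if for every $x$ a single $q_x\in\Q$ yields both the output entropy $e(x)$ and the distortion $\ds(x)$. In particular, equality holds for i.i.d.\ states and in Example~\ref{ex:beams}.
\end{Theorem}
\begin{proof}
For the lower bound we may assume $\bar u(D)>0$. Choose a rational distribution $p$ with $\sum_xp(x)\ds(x)<D$ and with $\sum_xp(x)e(x)$ as close to $\bar u(D)$ as desired. Let $\f$ send a fixed word of length $k$ and type $p$, so that $\Hl(\f)=k\sum_xp(x)e(x)$. Use the code of Section~\ref{sec:direct}, with any letter $x_1$ such that $e(x_1)>0$, and with ordinary channel uses in place of guarded ones. The symbols after the first phase add $o(1)$ to the average distortion, so the constraint holds for large $n$.

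For the converse, given a strategy of the code, take the state law $q_t=q_{X_t}$. Then $d_t=\E\,\ds(X_t)$, and
\[
H(Y^n)=\sum_{t=1}^n\E\,e(X_t)\le n\,\bar u\Big(\frac1n\sum_{t=1}^nd_t\Big)\le n\,\bar u(D).
\]
Lemma~\ref{lem:count} gives $\Cavg(D)\le\bar u(D)$. In Example~\ref{ex:beams}, let the bits be independent and Bernoulli$(a)$ under $q_0$. Under $q_1$, draw the clutter bits in the same way, and let the target differ from its estimate with conditional probability $a$.
\end{proof}

In \cite[Sec.~IV]{LZDB} the distortion is also averaged over the identities. This does not change the capacity. By Markov's inequality, at least a fraction $\eta/(D+\eta)$ of the identities have average distortion at most $D+\eta$, and we can apply the converse to these and let $\eta\to0$. For i.i.d.\ states, positive Shannon capacity and $D>D_0$, the lower bound of \cite[Theorem~24]{LZDB} is therefore tight exactly where $u(D)=\bar u(D)$.

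\section{Conclusion and Discussion}\label{sec:concl}
Under a per-symbol distortion constraint, the channel noise serves a deterministic sender in two ways: it selects the hash that is used for ID, and it selects the schedule. The first use depends only on the entropy of the noise, whereas the second depends on how well its law is known. For balanced uncertainty, the second effect is measured exactly by a gambling problem. For i.i.d.\ states, outside degenerate cases, the per-symbol and average constraints give the same capacity. For SV channels, an arbitrarily small bias separates them and makes the per-symbol tradeoff singular.

Some questions remain open. For unbalanced uncertainty we have only the multi-letter formula \eqref{eq:general}. There, a state law that biases the schedule may also raise the output entropy, and the two effects have to be weighed against each other. Our converses concern vanishing errors, and we have not determined the optimal rate at fixed $\lambda$. Finally, it would be interesting to know the tradeoff when the sender has a fixed number of fair private bits.

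\end{document}
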